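# Constraint Networks with a Taylor Polymorphism Are Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of learning the solution space of an unknown constraint network whose constraints are tables compatible with a fixed finite algebra. The scopes, the tables and the arities are all unknown. We prove that if the algebra has a Taylor term, then the solution space is exactly learnable in polynomial time with membership and equivalence queries. Taylor terms are the condition that governs tractability in constraint satisfaction. The theorem includes the learnability of Horn formulas, and it goes beyond the few subpowers condition behind the earlier algebraic learning algorithms. Under cryptographic assumptions it yields a complete classification: networks are learnable without membership queries exactly when the algebra has few subpowers, and with membership queries exactly when it has a Taylor term.

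**Keywords:** exact learning, membership queries, constraint satisfaction, dichotomy theorems, universal algebra

## 1. Introduction

We first explain the question, and then turn to earlier work and to our results.

### 1.1. Overview

For a finite relational structure $\mathbf B$, let $\mathcal C_{\rm CQ}(\mathbf B)$ be the problem of learning the solution space of an unknown conjunctive query on $\mathbf B$. Chen and Valeriote (2019) divided these problems into three classes according to the polymorphism algebra $\mathbb A(\mathbf B)$. The algebra may have few subpowers, it may have a Taylor term without having few subpowers, or it may have no Taylor term. Problems in the first class are learnable without membership queries. Those in the other two are cryptographically hard even with membership queries. Chen and Valeriote asked for evidence that the last two classes really differ.

Their classification measures a target by the length of a query, which may contain existentially quantified variables. The learner never sees the values of these variables, and this has a strong effect.

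**Example 1** *The relations compatible with $(\{0,1\};\wedge)$ are the solution spaces of Horn formulas. With quantified variables they are hard to learn. Without them they are learnable with membership and equivalence queries, by the theorem of Angluin, Frazier and Pitt (1992).*

Thus one of the basic algorithms of query learning concerns relations that fall on the hard side of the classification. We ask for which algebras such an algorithm exists.

To pose the question, we keep the concepts and change their representation. A *constraint network* over an algebra $\mathbb A$ is a quantifier-free conjunction of relations compatible with $\mathbb A$. Each relation has arbitrary arity, and is given by listing its allowed tuples or its forbidden tuples. A Horn clause, for instance, has one forbidden tuple.

If all arities are at most $k$, one can learn in time $n^{O(k)}$ by trying every scope. A polynomial-time algorithm must avoid this search. The obstacle is that a membership query meant to probe one constraint may be rejected because of another.

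**Example 2** *On $\{\text{rock},\text{paper},\text{scissors}\}$, let $x\cdot y$ be the winner of $x$ and $y$, with $x\cdot x=x$. This is a Taylor operation. It is not associative, so it gives no semilattice order along which to run the Horn algorithm. The algebra has a two-element semilattice as a subalgebra, so it does not have few subpowers.*

### 1.2. Related Previous Work

The algebraic study of learning solution spaces was developed by Dalmau (1999), Dalmau and Jeavons (2003), and Bulatov, Chen and Dalmau (2007). Its most general positive result is that of Idziak et al. (2010), for algebras with few subpowers. Chen and Valeriote (2019) proved the matching negative result for conjunctive queries, using a theorem of Barto (2018). The Boolean picture is reviewed by ten Cate (2026).

The Horn algorithm has been extended to certain first-order Horn expressions (Arias and Khardon, 2002) and to multivalued dependencies (Hermo and Ozaki, 2016). We know of no earlier extension to a general polymorphism condition. Work on constraint acquisition typically assumes an explicit list of candidate constraints, or permits queries about partial assignments (Bessiere et al., 2017, 2023). We assume neither.

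### 1.3. Contributions

Our main result, Theorem 8, is unconditional. Constraint networks over any finite algebra with a Taylor term are exactly learnable in deterministic polynomial time, with membership and improper equivalence queries.

Two conditional lower bounds complete the classification (Corollary 10).

| Algebra | Without membership queries | With membership queries |
|---|---|---|
| Few subpowers | learnable | learnable |
| Taylor term, not few subpowers | hard | **learnable** |
| No Taylor term | hard | hard |

The first row is due to Idziak et al. (2010). The rows are the three classes of Chen and Valeriote. For networks, then, learnability itself separates all three classes. We do not address the form of their question that concerns reductions between circuit prediction problems.

The learner moves through a sequence of shrinking retracts. Within each retract, a binary term divides the tuples into *units* and non-units. Negative non-units are recognized by testing whether a certain map is a permutation. The remaining negative examples are covered by a small number of algebras with few subpowers. Whenever either method fails, the failure produces a smaller retract.

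Several ingredients come from earlier work. Minimizing the images of idempotent polynomials is the method of tame congruence theory (Hobby and McKenzie, 1988). Retractions by non-bijective translations appear in the constraint satisfaction algorithms of Maróti (2011) and Bulatov (2017). The term in Lemma 4 comes from an iteration of Bulatov, presented in Brady (2022). Our lower bounds adapt arguments of Angluin and Kharitonov (1995), Bova, Chen and Valeriote (2013), and Chen and Valeriote (2019). The learner does not use the CSP dichotomy theorem.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, and $x|_I$ for the restriction of a tuple $x$ to $I$. Logarithms have base 2.

### 2.1. Concept Learning

A concept is a set $R\subseteq A^n$, where $A$ is a fixed finite set. Tuples in $R$ are *positive* and the others are *negative*. A *membership query* asks whether a given tuple is positive. An *equivalence query* submits a circuit, and is answered by acceptance if the circuit defines $R$ and by a counterexample otherwise. Equivalence queries are thus improper throughout.

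A class is *polynomially exactly learnable* if an algorithm, given $n$, reaches acceptance in time polynomial in the size $s\ge n$ of a smallest representation of $R$.

A *predictor* receives $n$, a size bound $s$ and $\epsilon>0$. It draws labeled examples from an arbitrary unknown distribution. It then receives one unlabeled example from that distribution and, without further queries, must guess its label with error probability at most $\epsilon$. A class is *polynomially predictable* if this can be done in time polynomial in $s$ and $1/\epsilon$.

Exact learnability implies predictability, where membership queries are allowed in both models or in neither (Angluin, 1988).

### 2.2. Problems

Let $\mathbb A$ be a finite algebra with universe $A$. A *network* over $\mathbb A$ on $n$ variables is a list of constraints $(I,Q)$, where $I\subseteq[n]$ and $Q$ is a subuniverse of $\mathbb A^I$. Each $Q$ is given by a *positive table*, listing $Q$, or by a *negative table*, listing $A^I\setminus Q$. The solution space is

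$$R=\{x\in A^n : x|_I\in Q\text{ for every constraint }(I,Q)\}.$$

The size of the network is $n$ plus the length of its description. We denote this class by $\mathcal C_{\rm NET}(\mathbb A)$. By the Galois correspondence between relations and polymorphisms, $\mathcal C_{\rm NET}(\mathbb A(\mathbf B))$ and $\mathcal C_{\rm CQ}(\mathbf B)$ have the same nonempty concepts.

The class $\mathcal C_{\rm JUNTA}$ consists of Boolean functions of $n$ variables, each represented by a list of $k$ variables and a truth table of length $2^k$. Our lower bounds use two assumptions.

- **(J)** $\mathcal C_{\rm JUNTA}$ is not polynomially predictable without membership queries.
- **(O)** There are one-way functions secure against polynomial-size circuits.

Assumption (J) is the hardness of learning $O(\log n)$-juntas from random examples. Vardi (2026) derives it from the subexponential hardness of learning with errors.

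### 2.3. Algebras

An operation $t$ is *idempotent* if $t(x,\dots,x)=x$. An idempotent operation is a *Taylor operation* if, for each position $i$, it satisfies an identity $t(\bar u)=t(\bar v)$ in two variables with $u_i\ne v_i$. An operation of arity $r\geq 2$ is *cyclic* if $t(x_1,\dots,x_r)=t(x_2,\dots,x_r,x_1)$.

For $k\ge2$, a *$k$-cube term* is a term which, applied coordinatewise to the tuples of $\{x,y\}^k\setminus\{(x,\dots,x)\}$, identically returns $(x,\dots,x)$. A finite algebra has few subpowers if and only if it has a cube term (Berman et al., 2010). For $\mathbb A(\mathbf B)$, with $\mathbf B$ of finite signature, this is equivalent to generating a congruence modular variety (Barto, 2018).

The learner relies on three published results.

**Theorem 1** *(Barto and Kozik, 2012) A finite algebra with a Taylor term has an idempotent cyclic term of every prime arity greater than its size.*

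**Theorem 2** *(Marković, Maróti and McKenzie, 2012) A finite idempotent algebra with no cube term has subuniverses $\emptyset\ne C\subsetneq D$ such that every basic operation $f$ satisfies $f(D,\dots,D,C,D,\dots,D)\subseteq C$ for some position of $C$.*

**Theorem 3** *(Idziak et al., 2010, Section 5) For a fixed finite algebra $\mathbb H$ with few subpowers, the subuniverses of $\mathbb H^n$ are exactly learnable with equivalence queries alone, in time polynomial in $n$.*

## 3. Terms and Cells

In Sections 3, 5 and 6 we fix a set $A$ of size $d\ge2$ and an idempotent cyclic operation $t$ on $A$ of arity $r$. Constants and exponents may depend on these. Put $\omega=d!$. For any self-map $\varphi$ of a set of at most $d$ elements, $\varphi^\omega$ is an idempotent map, and it is the identity if $\varphi$ is a permutation.

### 3.1. Two Binary Terms

A *local algebra* is a nonempty subset of $A$ with some idempotent cyclic $r$-ary operation, not necessarily a restriction of $t$. There are finitely many local algebras. Terms are built from one $r$-ary symbol, also written $t$.

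**Lemma 4** *There is a term $x*y$, in which both variables occur, such that every local algebra satisfies*

$$x*(x*y)=x*y=(x*y)*x.$$

**Proof** For a binary term $f$, let $f^\sharp(x,y)$ be the result of applying $z\mapsto f(x,z)$ to $y$ a total of $\omega$ times. Then $f^\sharp(x,f^\sharp(x,y))=f^\sharp(x,y)$. Define

$$f(x,y)=t(y,x,\dots,x),\quad u=f^\sharp,\quad v(x,y)=u(x,u(y,x)),\quad x*y=v^\sharp(x,y).$$

The first identity is immediate. For the second, let $z=x*y$. It has the form $u(x,w)$, so $u(x,z)=z$. Hence $v(z,x)=u(z,u(x,z))=z$. Since also $v(z,z)=z$, we get $z*x=z$. ■

Write $\rho_y(x)=x*y$, and define the term

$$x\diamond y=\rho_y^\omega(x).$$

**Lemma 5** *Let $H_1,\dots,H_n$ be given local algebras satisfying $x\diamond y=x$. The subuniverses of $\prod_j H_j$ are exactly learnable with equivalence queries in time polynomial in $n$.*

**Proof** Let $\mathbb H$ be the product of all local algebras satisfying this identity. Suppose that it has no cube term, and take $C,D$ from Theorem 2. By cyclicity, the inclusion there holds for every position of $C$. Thus a term evaluated in $D$ has its value in $C$ whenever some variable occurring in it does. For $a\in D\setminus C$ and $c\in C$ this gives $a=a\diamond c\in C$, a contradiction.

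So Theorem 3 applies to $\mathbb H$. By idempotence, each $H_j$ embeds in $\mathbb H$ by fixing the other coordinates. ■

### 3.2. Cells

From now on, $R\subseteq A^n$ is the nonempty solution space of a network of size $s$ over $(A;t)$.

Call $b\in A$ *rigid* if $t(a_1,\dots,a_r)=b$ implies that every $a_i$ equals $b$. An operation defined on a subset of $A$ is *faithful* if, whenever its value is rigid, all its arguments equal that value. The operation $t$ is faithful, and compositions of faithful unary operations are faithful.

In a local algebra with a faithful operation, take any term and fix all its variables except one that occurs in it. The resulting unary operation is faithful, by induction on the term.

A *box* is a product $U=\prod_{j\in[n]}U_j$ of nonempty subsets of $A$. Put $\|U\|=\sum_j|U_j|\le nd$. A *map* on a box will always mean a coordinatewise map $g(x)=(g_1(x_1),\dots,g_n(x_n))$, stored as $n$ tables. It is faithful if every $g_j$ is.

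**Lemma 6** *There is a set $\mathcal P$ of $s^{O(1)}$ partial assignments with the following property. Let $g$ be a faithful map on a box $U$, and let $q\in U$ satisfy $g(q)\notin R$. Then $q$ extends some $\alpha\in\mathcal P$ such that $g(x)\notin R$ for every $x\in U$ extending $\alpha$.*

**Proof** For each constraint $(I,Q)$ we supply $s^{O(1)}$ assignments that handle the case $g(q)|_I\notin Q$.

*Negative tables.* Let $b$ be a listed tuple, and let $J$ be the set of $i\in I$ with $b_i$ not rigid. For each $i\in J$, choose a nonconstant $r$-tuple that $t$ maps to $b_i$, and rotate it uniformly and independently at random. For $i\in I\setminus J$, use the constant tuple. Taken as rows, these give $r$ columns in $A^I$ that $t$ maps to $b$.

Since $Q$ is closed under $t$, some column is a listed tuple. A given column equals a given tuple with probability at most $(1-1/r)^{|J|}$. Thus $1\le rs(1-1/r)^{|J|}$, and $|J|=O(\log s)$.

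Put into $\mathcal P$ all $d^{|J|}$ assignments on $I$ that agree with $b$ outside $J$. If $g(q)|_I=b$, then $q|_I$ is one of them by faithfulness, and it has the required property.

*Positive tables.* Every tuple outside $Q$ has a shortest prefix that no tuple of $Q$ extends. There are at most $|Q||I|d$ such prefixes. Shrink each to an inclusion-minimal partial assignment $b$, with domain $J$, that no tuple of $Q$ extends. Put all assignments on $J$ into $\mathcal P$. If $g(q)$ extends $b$, then $q|_J$ has the required property. It remains to show that $|J|=O(\log s)$.

By minimality, for each $i\in J$ there is $c_i\ne b_i$ such that changing $b_i$ to $c_i$ turns $b$ into a tuple of the projection $Q|_J$. Choose $J'\subseteq J$ of size $k\ge|J|/d^2$ on which $(b_i,c_i)$ has a constant value $(a,c)$. Define

$$c^{(0)}=c,\qquad c^{(\ell+1)}=t(c^{(\ell)},a,\dots,a).$$

For every $L\subseteq J'$ of size $r^\ell$, changing $b$ to $c^{(\ell)}$ on $L$ gives a tuple of $Q|_J$. This follows by induction: split $L$ into $r$ equal parts and apply $t$, using cyclicity on $L$ and idempotence elsewhere.

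Since $b\notin Q|_J$, we have $c^{(\ell)}\ne a$ whenever $r^\ell\le k$. Different sets $L$ therefore give different tuples. If $k\ge2$, let $m$ be the largest power of $r$ with $m\le k/2$. Then

$$s\ge|Q|\ge\binom km\ge2^m>2^{k/(2r)}.$$

Hence $|J|\le d^2(1+2r\log s)$. ■

A *cell* is a set $\{x\in A^n : x\text{ extends }\alpha,\ x_j=a\}$, where $\alpha\in\mathcal P$, $j\in[n]$ and $a\in A$. Let $M=s^{O(1)}$ be the number of cells. A subset of a box $U$ is *cellular* if it is a union of intersections of cells with $U$.

For a faithful map $g$ on $U$ and any product set $G=\prod_jG_j$, both

$$\{x\in U:g(x)\notin R\}\quad\text{and}\quad\{x\in U:g(x)\notin R\cup G\}\tag{1}$$

are cellular. Indeed, for a point $q$ of either set, take $\alpha$ from Lemma 6 and fix one coordinate $j$ to the value $q_j$. For the second set, choose $j$ with $g_j(q_j)\notin G_j$.

The learner never computes the cells. They serve only to bound its running time, through the next lemma.

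**Lemma 7** *Consider a changing list of cellular subsets of a fixed box, each with a rank in $[nd]$. Suppose that every appended set contains a point that lies in no current set of equal or smaller rank.*

1. *At most $ndM$ sets can be appended without clearing the list.*
2. *Suppose also that positive points arrive over time, that an appended set contains none of those that have arrived, and that the list is cleared exactly when an arriving positive point lies in a current set. Then the list is cleared at most $M$ times.*

**Proof** Charge an appended set to the pair consisting of its rank and one of its cells through the given point. No pair is charged twice between clearings.

Charge a clearing to one of the cells of the current set that contains the arriving point. This cell contains no earlier positive point, so it has not been charged before. ■

## 4. Main Theorems

We now state the two theorems and derive their consequences. Theorem 8 is proved in Sections 5 and 6, and Theorem 9 in Section 7.

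**Theorem 8** *If a finite algebra $\mathbb A$ has a Taylor term, then $\mathcal C_{\rm NET}(\mathbb A)$ is polynomially exactly learnable with membership and equivalence queries, by a deterministic algorithm.*

**Theorem 9** *Let $\mathbb A$ be a finite algebra.*

1. *If $\mathbb A$ does not have few subpowers then, under (J), $\mathcal C_{\rm NET}(\mathbb A)$ is not polynomially predictable without membership queries.*
2. *If $\mathbb A$ has no Taylor term then, under (J) and (O), $\mathcal C_{\rm NET}(\mathbb A)$ is not polynomially predictable with membership queries.*

Together with Theorem 3, these give the classification.

**Corollary 10** *Assume (J) and (O), and let $\mathbb A$ be a finite algebra. In both the exact model and the prediction model, $\mathcal C_{\rm NET}(\mathbb A)$ is learnable in polynomial time*

- *without membership queries if and only if $\mathbb A$ has few subpowers;*
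- *with membership queries if and only if $\mathbb A$ has a Taylor term.*

Suppose that $\mathbf B$ has every singleton as a relation. Under the same assumptions, the dichotomy theorem of Bulatov (2017) and Zhuk (2017) now shows that networks over $\mathbb A(\mathbf B)$ are learnable with membership queries exactly when $\mathsf{CSP}(\mathbf B)$ is in P.

The learner need not be told the polymorphism. For positive tables, it is also enough that the solution space has one.

**Corollary 11** *For each finite set $A$ there is a single algorithm with the following property. If $R\subseteq A^n$ has a Taylor polymorphism and is defined by a network of size $s$ with arbitrary positive tables, then the algorithm exactly learns $R$ with membership and equivalence queries in time $s^{O(1)}$.*

**Proof** Replace each table by the projection of $R$ to its scope. This preserves the solution space, enlarges no table, and makes all tables compatible with the polymorphisms of $R$. Fix a prime $r>|A|$. Run the learner in parallel for all of the finitely many idempotent cyclic $r$-ary operations on $A$, and stop at the first accepted equivalence query. By Theorem 1, one of these operations preserves $R$. ■

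There is also a consequence for $\mathcal C_{\rm CQ}(\mathbf B)$. In a prenex conjunctive query $\phi$, connect two atoms if they share a quantified variable. Let $w(\phi)$ be the largest number of free variables in a connected component.

**Corollary 12** *If $\mathbf B$ has a Taylor polymorphism, then the solution space of an unknown conjunctive query $\phi$ on $\mathbf B$ is exactly learnable with membership and equivalence queries in time $2^{O(w(\phi))}|\phi|^{O(1)}$.*

**Proof** Each component defines a relation compatible with $\mathbb A(\mathbf B)$ that has at most $|B|^{w(\phi)}$ tuples. Apply Theorem 8. ■

## 5. Learning Within a Frame

This section gives the main subroutine. It either classifies its examples correctly, or finds a way to shrink the algebra in which it works.

**Definition 13** *A* frame *is a box $U$ together with a faithful idempotent cyclic $r$-ary operation on each $U_j$, such that $R\cap U$ is a subuniverse of the product algebra.*

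The box $A^n$ with the operation $t$ is a frame. Fix a frame $U$, and interpret all terms in it. Define

$$G_j=\{b\in U_j : a\diamond b=a\text{ for all }a\in U_j\},\qquad G=\prod_jG_j.$$

The tuples of $G$ are the *units*. Thus $z$ is a unit exactly when $\rho_z$ is a permutation of $U$. There may be no units. Divide the other tuples into

$$K^+=(U\setminus G)\cap R,\qquad K^-=(U\setminus G)\setminus R.$$

A *descent* is a composition of zero or more maps $\rho_y$ with $y\in U$. Descents are faithful. They need not preserve $R$, because their parameters may be negative.

**Lemma 14** *If $u'=u*y\ne u$, then $u'\notin G$ and $u'\diamond u=u'$. Consequently, if $\delta$ is a descent and $\delta(u)\ne u$, then $\delta(u)\notin G$.*

**Proof** By Lemma 4 and idempotence, $u*u'=u'=u'*u'$. So $\rho_{u'}$ is not injective. Also $u'*u=u'$, which gives $u'\diamond u=u'$. For the last assertion, consider the last factor of $\delta$ that moves the tuple. ■

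We will need terms of exponential length, and we represent them by *programs*. A program is a straight-line computation whose inputs are tuples of $U$, and whose registers hold tuples or maps $U\to U$. An instruction may apply the basic operation to tuples, form the identity map, form $\rho_y$ from $y$, compose two maps, or apply a map to a tuple.

By induction, every tuple register is a fixed term in the inputs, and every map register is a fixed term in the inputs and one further variable. Since maps are stored as tables, a program can be run on any inputs in time polynomial in $n$ and its length.

A *shrinking pair* over $X\subseteq U$ is a pair $(p,y)$ with

$$p\in K^+,\qquad y\diamond p\notin R,$$

together with a program of length polynomial in $n$ that computes $y$ from members of $X$.

**Proposition 15** *There is an algorithm with membership queries that receives a frame $U$ and then a stream of tuples of $U$. Let $X$ be the set of tuples received so far. After each tuple, the algorithm either halts with a shrinking pair over $X$, or holds a circuit that agrees with $R$ on $X$. The circuit has size $s^{O(1)}$ and changes at most $s^{O(1)}$ times in total. The running time is polynomial in $s$ and the length of the stream.*

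**Proof** Let $\mathcal F$ be the finite set of terms of depth at most $d$ in at most $d$ variables. When writing $f(x_1,\dots,x_m)$ for $f\in\mathcal F$, we list only variables that occur. Let $Z(X)\supseteq X$ be the set of values of these terms on members of $X$. It can be enumerated in polynomial time.

After each new tuple, the algorithm performs three steps. Its lists persist from one tuple to the next unless we say that they are cleared.

**Step 1: recognizing negative non-units.** We keep a list $\mathcal E$ of idempotent descents, initially containing only the identity. For $e\in\mathcal E$ and $z\in U$, define

$$\sigma_{e,z}:e(U)\to e(U),\qquad \sigma_{e,z}(v)=e(v\diamond e(z)).$$

Put $\chi(z)=1$ if $z\notin G$ and $\sigma_{e,z}$ is a permutation for some $e\in\mathcal E$. Otherwise put $\chi(z)=0$. The test $\chi$ is evaluated from the stored tables, without membership queries.

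The aim of this step is to ensure that

$$\chi(z)=1\iff z\in K^-\qquad\text{for all }z\in Z(X).\tag{2}$$

While some $z\in Z(X)$ violates (2), proceed according to the following two cases.

*Case (a): $z\in K^-$ and $\chi(z)=0$.* Among the $e\in\mathcal E$ with $e(z)\notin R$, choose one minimizing $\|e(U)\|$. The identity is a candidate. Append

$$e'=\sigma_{e,z}^\omega\circ e=(e\circ\rho_{e(z)}^\omega)^\omega\circ e,\tag{3}$$

and call $e$ its *parent*. The map $e'$ is an idempotent descent. Since $\sigma_{e,z}$ is not a permutation, $\|e'(U)\|<\|e(U)\|$. Since $\sigma_{e,z}$ fixes $e(z)$, we have $e'(z)=e(z)\notin R$.

Associate with each $e\in\mathcal E$ the cellular set $\{v:e(v)\notin R\}$, of rank $\|e(U)\|$. The new set contains $z$, and every old set containing $z$ has larger rank. By Lemma 7, this case occurs at most $ndM$ times.

Each member of $\mathcal E$ has at most $nd$ ancestors. By (3), it and its ancestors are computed from $X$ by a program of length $O(n)$.

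*Case (b): $z\in K^+$ and $\chi(z)=1$.* We construct a shrinking pair and halt. Choose $e\in\mathcal E$ for which $\sigma=\sigma_{e,z}$ is a permutation. It is not the initial identity map, because $z\notin G$. So it was appended for some $z_0\in Z(X)$, and $y=e(z_0)$ is a negative tuple of $e(U)$. Put $p=e(z)$. There are three possibilities.

- If $p\notin K^+$, then $e$ carries $z\in K^+$ out of $K^+$.
- If $p\in K^+$ and $y\diamond p\notin R$, then $(p,y)$ is a shrinking pair.
- If $p\in K^+$ and $y\diamond p\in R$, then $y\diamond p\ne y$, so $y\diamond p\in K^+$ by Lemma 14. The descent $\sigma^{\omega-1}\circ e$ carries this tuple to $\sigma^\omega(y)=y\notin K^+$.

In the first and third possibilities, a composition of constantly many factors carries a known tuple out of $K^+$. Each factor is a member of $\mathcal E$ or a map $\rho_w$. Use membership queries to find a factor that takes its intermediate input from $K^+$ to outside $K^+$.

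If this factor belongs to $\mathcal E$, it is not the identity, so we expand it by (3) and repeat. After at most $nd$ expansions we have $u\in K^+$ and $u'=u*w\notin K^+$. Each expansion adds only constantly many instructions to the program computing the current tuple.

By Lemma 14, $u'\notin G$, so $u'\notin R$. Moreover $u'\diamond u=u'$. Thus $(u,u')$ is a shrinking pair.

**Step 2: removing examples that generate negative non-units.** A *context* is a map

$$c(v)=f(x_1,\dots,x_{i-1},v,x_{i+1},\dots,x_m),$$

with $f\in\mathcal F$ and parameters in $X$. It is faithful, so $W_c=\{v\in U:c(v)\in K^-\}$ is cellular by (1).

We keep a list of contexts, initially empty, whose sets $W_c$ contain no positive member of $X$. If a newly received positive tuple lies in some $W_c$, clear the list. Put

$$X'=X\setminus\bigcup_cW_c,$$

so that $X\cap R\subseteq X'$.

While $Z(X')$ meets $K^-$, choose $f\in\mathcal F$ and $x_1,\dots,x_m\in X'$ with $f(x_1,\dots,x_m)\in K^-$, using as few negative arguments as possible. Some $x_i$ is negative, since $R\cap U$ is a subuniverse. Append the context $c$ obtained by freeing that argument, and update $X'$.

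By minimality, $W_c$ contains no positive member of $X$. It contains $x_i$, which lay in no earlier set on the list. Lemma 7, with all ranks equal, bounds the total number of changes to this list by $s^{O(1)}$. At the end of the step,

$$Z(X')\cap K^-=\emptyset.\tag{4}$$

In particular, every negative member of $X'$ is a unit.

**Step 3: covering the remaining negative examples.** If some $y\in X'\setminus R$ and $p\in Z(X')\cap K^+$ satisfy $y\diamond p\notin R$, halt with this shrinking pair. Otherwise, by (4),

$$y\diamond p\in R\qquad\text{for all }y\in X'\setminus R\text{ and }p\in Z(X')\setminus G.\tag{5}$$

For nonempty $Y\subseteq U$, let $H(Y)$ be the box whose $j$th factor is the subuniverse of $U_j$ generated by the $j$th entries of $Y$. We keep a list of *clusters*. A cluster is a set $Y\subseteq X'$ with $H(Y)\subseteq G$, together with a distinguished negative member, its *seed*. All clusters are discarded whenever the list of contexts changes. Between such changes, $X'$ only grows.

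Apply the following rules as long as possible, always preferring the first.

1. If a cluster $Y$ and a tuple $x\in X'\setminus H(Y)$ satisfy $H(Y\cup\{x\})\subseteq G$, add $x$ to $Y$.
2. If some $x\in X'\setminus R$ lies in no $H(Y)$, create the cluster $\{x\}$ with seed $x$.

The second rule is legitimate because $H(\{x\})=\{x\}\subseteq G$. Each cluster grows at most $nd$ times.

We claim that there are at most $|\mathcal P|$ clusters. For each seed $y$, apply Lemma 6 to the identity map on $U$. This gives $\alpha_y\in\mathcal P$ that $y$ extends and that has no extension in $R\cap U$. It suffices to show that a new seed $x$ does not extend $\alpha_y$ for the seed $y$ of any existing cluster $Y$, since the $\alpha_y$ are then distinct.

Suppose that it does. The first rule does not apply, so for some $j$ the $j$th entries of $Y\cup\{x\}$ generate an element outside $G_j$. There are at most $d$ distinct entries, and generation stabilizes within $d$ rounds. Hence there are $f\in\mathcal F$ and $y_1,\dots,y_m\in Y$ with

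$$p=f(x,y_1,\dots,y_m)\in Z(X')\setminus G.$$

On the other hand,

$$p'=f(y,y_1,\dots,y_m)\in H(Y)\subseteq G.$$

The tuples $x$ and $y$ agree on the domain of $\alpha_y$, and hence so do $p$ and $p'$. Therefore $y\diamond p$ agrees there with $y\diamond p'=y$. So $y\diamond p$ extends $\alpha_y$ and is negative. This contradicts (5) and proves the claim.

Since $H(Y)\subseteq G$, its factors satisfy $x\diamond y=x$. Also $R\cap H(Y)$ is a subuniverse of $H(Y)$. For each cluster, run the learner of Lemma 5 for this subuniverse, restarting it when the cluster grows. Answer its equivalence queries with misclassified members of $X'\cap H(Y)$, and suspend it when there are none. Let $h_Y$ be its current hypothesis.

**The circuit.** The circuit rejects $v\in U$ exactly when

- $\chi(c(v))=1$ for some listed context $c$, or
- $v\in H(Y)$ and $h_Y$ rejects $v$, for some cluster $Y$.

For $v\in X$ we have $c(v)\in Z(X)$. By (2), the first condition therefore holds on $X$ exactly at the members of $X\setminus X'$, all of which are negative. Every negative member of $X'$ lies in some $H(Y)$, and each $h_Y$ is correct on $X'\cap H(Y)$. So the circuit is correct on $X$.

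The lists in Steps 1 and 2 change $s^{O(1)}$ times in total. Between changes to the contexts there are at most $|\mathcal P|$ clusters. Each grows at most $nd$ times, and each run of the learner of Lemma 5 takes time polynomial in $n$. The stated bounds follow. ■

## 6. Learnability From Taylor Terms

We now combine several frames. A *view* is a pair $(U,g)$, where $U$ is a frame and $g:A^n\to U$ is a faithful map. Its *rank* is $\|U\|$. It *detects* $x$ if $g(x)\notin R$. By (1), the tuples it detects form a cellular subset of $A^n$.

**Lemma 16** *Let $P\subseteq R$ be nonempty, let $N\subseteq A^n\setminus R$, and let $(U,g)$ be a view that detects no member of $P$. From a shrinking pair over $g(P\cup N)$ one can compute, in polynomial time with membership queries, a view of smaller rank that detects some member of $N$ and no member of $P$.*

**Proof** Let $(p,y)$ be the pair. Put $e(v)=v\diamond p$ and $U'=e(U)$. The map $e$ is idempotent and faithful. It preserves $R\cap U$ because $p\in R$. Since $p\notin G$, we have $\|U'\|<\|U\|$.

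Equip $U'$ with the basic operation of $U$ followed by $e$. In every coordinate this operation is idempotent, cyclic and faithful, and it preserves $R\cap U'$. So $U'$ is a frame.

The program for $y$ expresses it as $\tau(g(q_1),\dots,g(q_m))$, with $\tau$ a term of the old frame and $q_i\in P\cup N$. Thus

$$e\big(\tau(g(q_1),\dots,g(q_m))\big)\notin R.\tag{6}$$

As long as possible, replace some $q_i\in N$ by a member of $P$ while keeping (6). Each candidate replacement is tested by running the program and asking one membership query.

At the end some $q_i$ is still in $N$, because $g(P)\subseteq R$ and both $\tau$ and $e$ preserve $R\cap U$. For this $i$, define

$$g'(x)=e\big(\tau(g(q_1),\dots,g(q_{i-1}),g(x),g(q_{i+1}),\dots,g(q_m))\big).$$

This is a coordinatewise map, and its tables are obtained by evaluating it on the $d$ constant tuples. We have $g'(q_i)\notin R$. Since no further replacement is possible, $g'(P)\subseteq R$.

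As $P$ is nonempty, $g'$ is not constant, so the $i$th variable occurs in $\tau$. Hence $g'$ is faithful, and $(U',g')$ is the required view. ■

**Proof** (Theorem 8) By Theorem 1 we may replace $\mathbb A$ by $(A;t)$, with $t$ idempotent and cyclic. First submit the empty hypothesis. If it is rejected, then $R$ is nonempty and we have a positive example.

Keep the sets $P$ and $N$ of positive and negative counterexamples. Keep also a list of views, none of which detects a member of $P$. The list always begins with the view $(A^n,\mathrm{id})$, which detects every negative tuple.

Assign each $x\in N$ to a view of least rank that detects it, breaking ties by position. For each view $(U,g)$, run a copy of the algorithm of Proposition 15. Feed it the $g$-images of $P$ and of the negative examples assigned to that view. Whenever the list of views changes, recompute the assignments and restart all copies on the stored examples.

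If a copy halts with a shrinking pair, apply Lemma 16 to $P$ and the negative examples assigned to its view. Append the resulting view.

Otherwise, every view has a circuit $h_{U,g}$ that is correct on the tuples fed to it. Submit the hypothesis

$$h(x)=\bigwedge_{(U,g)}h_{U,g}(g(x)).$$

It accepts $P$, since no view detects a member of $P$. It rejects $N$, since each member of $N$ is rejected by the circuit of its assigned view.

If a counterexample is returned, store it. If it is positive and some view detects it, delete all views except the initial one. In every other case, feed it to the appropriate copies.

To bound the running time, apply Lemma 7 to the sets detected by the non-initial views. A new view detects a negative example that was assigned to a view of strictly larger rank. By the assignment rule, no current view of rank at most the new rank detects that example. A new view also detects no member of $P$. So the list of views changes only $s^{O(1)}$ times.

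While the list is unchanged, every counterexample forces some copy to change its circuit. By Proposition 15 this happens $s^{O(1)}$ times. The total number of counterexamples is therefore $s^{O(1)}$, and so is the total running time. ■

## 7. Hardness From the Absence of Cube Terms or Taylor Terms

**Proof** (Theorem 9, Part 1) Regard the two projections $A^2\to A$ as tuples $a,b$ of length $\ell=|A|^2$. Let $Q_k$ be the subuniverse of $(\mathbb A^\ell)^k$ generated by $\{a,b\}^k\setminus\{(a,\dots,a)\}$. It omits $(a,\dots,a)$, since a term generating that tuple would be a $k$-cube term. As a relation on $A$, it has at most $|A|^{\ell k}$ tuples.

Encode each bit $x_i$ by two blocks $u_{i,0},u_{i,1}\in A^\ell$, where $u_{i,v}=a$ if $x_i=v$ and $u_{i,v}=b$ otherwise. Let $F$ be a junta on a set $I$ of $k$ variables, where we may assume $k\ge2$. For each $v\in\{0,1\}^I$ falsifying $F$, impose $Q_k$ on the blocks $(u_{i,v_i})_{i\in I}$.

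The encoding of $x$ satisfies this network exactly when $F(x)=1$. The encoding does not depend on $F$, and the network has size polynomial in $n$ and $2^k$. A predictor for networks without membership queries would thus contradict (J). ■

For Part 2, let $\mathcal C_{\rm TT}$ be the class of conjunctions of arbitrary Boolean constraints, each given by its full truth table. The next lemma uses the signature method of Angluin and Kharitonov (1995).

**Lemma 17** *Under (J) and (O), $\mathcal C_{\rm TT}$ is not polynomially predictable with membership queries.*

**Proof** Assumption (O) gives a stateless signature scheme that is existentially unforgeable under chosen-message attack by polynomial-size circuits (Rompel, 1990; Goldreich, 2004). Suppose that $\mathcal C_{\rm TT}$ has a predictor. To predict a junta $F$ with parameters $n,s,\epsilon$, generate keys with security parameter $\lambda=s+\lceil1/\epsilon\rceil+\lambda_0$, for a sufficiently large constant $\lambda_0$.

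Extend each example $x$ by a fresh signature and by the values of all gates of the verification circuit. Consider the concept requiring that $F(x)=1$, that every gate value is correct, and that the circuit accepts. Apart from $F$, its constraints have arity at most three. So it has size polynomial in $\lambda$ in $\mathcal C_{\rm TT}$.

Run the predictor on the extended examples with error bound $\epsilon/2$. If a membership query violates a verification constraint, answer no. Otherwise, if its message $x$ has appeared as a labeled example, answer with that label. In the remaining case, abort.

All answers given are correct, and an abort exhibits a forgery. If aborts had probability at least $\epsilon/2$, fixing the best sequence of labeled examples would give a forger of size polynomial in $\lambda$ with success probability at least $1/(2\lambda)$. This is impossible for $\lambda\ge\lambda_0$. We have thus predicted $F$ with error at most $\epsilon$ and no membership queries, contradicting (J). ■

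It remains to simulate $\mathcal C_{\rm TT}$. The construction follows Bova et al. (2013) and Chen and Valeriote (2019, Section 7). We give the details because the arities are now unbounded.

**Proof** (Theorem 9, Part 2) As $\mathbb A$ has no Taylor term, its variety contains a finite algebra $\mathbb C$ with a minimal congruence $\beta$ of unary type (Hobby and McKenzie, 1988, Lemma 9.4 and Theorem 9.6). Let $S$ be a trace of $\beta$. It lies in one $\beta$-class and contains two distinct elements, which we name $0$ and $1$. We use the following facts from Chapters 2 and 5 of that book.

- (a) Some unary polynomial maps the $\beta$-class of $S$ onto $S$ and fixes $S$ pointwise.
- (b) Any two distinct $\beta$-related elements are joined by a chain of overlapping sets $g(S)$, with each $g$ a unary polynomial.
- (c) A polynomial that maps $S^m$ into $S$ depends there on at most one variable.
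- (d) If $f$ is a polynomial, $a\mathrel\beta b$, and $\bar c\mathrel\beta\bar c'$ entrywise, then $f(a,\bar c)=f(b,\bar c)$ implies $f(a,\bar c')=f(b,\bar c')$.

*Claim.* If a polynomial $f$ maps a product $B_1\times\dots\times B_m$ of $\beta$-classes into $S$, then it depends there on at most one variable.

Suppose that it depends on the first two. By (b), it distinguishes two elements of some $g_1(S)\subseteq B_1$ in its first argument. By (d), it does so for all values of the other arguments in their classes. The same holds in the second argument for some $g_2(S)\subseteq B_2$. Then $f(g_1(x),g_2(y),c_3,\dots,c_m)$, with any $c_i\in B_i$, contradicts (c). This proves the claim.

For $Q\subseteq\{0,1\}^k$, let $\widetilde Q\subseteq S^{k+2}$ consist of the constant tuples and all tuples

$$(u_0,u_1,u_{q_1},\dots,u_{q_k})\qquad(u_0,u_1\in S,\ q\in Q).$$

Let $Q'$ consist of the tuples $x\in C^{k+2}$ whose entries lie in a single $\beta$-class $B$, and which satisfy $p(x)\in\widetilde Q$ for every unary polynomial $p$ with $p(B)\subseteq S$.

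The relation $Q'$ is compatible with $\mathbb C$. Indeed, let $x=f(x^1,\dots,x^m)$ for a basic operation $f$, where $x^i\in Q'$ has its entries in $B_i$. Let $p$ map the class of $x$ into $S$. By the claim applied to $p\circ f$, we have $p(x)=p'(x^i)$ for some $i$ and some unary polynomial $p'$ with $p'(B_i)\subseteq S$. Hence $p(x)\in\widetilde Q$.

Take a member of $\mathcal C_{\rm TT}$ with solution space $R_0$. By adding trivial constraints, assume that every variable occurs in a constraint. Add two variables $w_0,w_1$, and replace each constraint $Q(\bar x)$ by $Q'(w_0,w_1,\bar x)$.

All new constraints share $w_0$ and $w_1$. So a tuple $x$ is a solution exactly when its entries lie in one class $B$ and $p(x)\in\widetilde{R_0}$ for every unary polynomial $p$ with $p(B)\subseteq S$. There are constantly many unary polynomials, and membership in $\widetilde{R_0}$ is decided with at most one membership query to $R_0$. Thus membership queries to the new network can be simulated.

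For a Boolean tuple $q$, the tuple $(0,1,q)$ is a solution if and only if $q\in R_0$. Sufficiency follows from the definition of $\widetilde{R_0}$, and necessity from (a). Thus examples can be translated as well.

Finally, $\mathbb C$ is a homomorphic image of a subalgebra of some fixed power $\mathbb A^\ell$. Replace every variable by a block of $\ell$ variables and every relation by its inverse image. Lift examples using fixed preimages of $0$ and $1$. Reject a membership query if one of its blocks lies outside the subalgebra, and otherwise apply the homomorphism and answer as above.

A Boolean constraint of arity $k$ becomes a table with at most $|A|^{\ell(k+2)}$ rows, which is polynomial in $2^k$. So a predictor with membership queries for $\mathcal C_{\rm NET}(\mathbb A)$ gives one for $\mathcal C_{\rm TT}$, contradicting Lemma 17. ■

## 8. Open Issues

Three questions remain. First, the exponent in Theorem 8 depends on the algebra, and we do not know whether it can be made absolute. Second, our hypotheses are circuits, and it would be useful to know for which algebras they can be networks. Third, Theorem 8 requires each negative table to be compatible with the algebra. For positive tables, Corollary 11 needs this only of the solution space. The analogous statement for negative tables would give the learnability of every finite-domain CNF formula whose solution space has a Taylor polymorphism.
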